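\documentclass[3p,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\B}{\mathbf B}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}

\begin{document}

\begin{frontmatter}

\title{\textbf{Whittaker-Kotel'nikov-Shannon approximation of strictly
$\varphi$-sub-Gaussian random processes without metric entropy}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The article gives a short proof of the truncation error bounds of Kozachenko and Olenko for stationary bandlimited processes sampled faster than the Nyquist rate. On an interval $[0,T]$ inside the sampling window, one summation by parts bounds the error by a constant times a convex combination of absolute values of alternating sums of samples. For separable strictly $\varphi$-sub-Gaussian processes, the inequalities of Jensen and Markov then give the uniform and $L_p([0,T])$ tail estimates. No entropy or increment bounds are used in this argument. The constants are smaller than the original ones, and the $L_p$ estimate holds for every accuracy level. The original uniform estimate is recovered after restoring a square root, without which it is false. The mean square bounds for the error and its increments follow from the same identity.
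\end{abstract}

\begin{keyword}
Sampling theorem \sep Truncation error \sep Uniform approximation \sep Approximation in $L_p([0,T])$ \sep Sub-Gaussian random process \sep Summation by parts.

\MSC 42C15 \sep 60G15 \sep 94A20
\end{keyword}

\end{frontmatter}

\section{Introduction}

The Whittaker-Kotel'nikov-Shannon (WKS) series restores a bandlimited signal from its values on a grid. Only finitely many values can be used in a computation, so one needs to know how far the truncated series is from the signal. For a random signal this distance can be measured in mean square at each time, or along the whole trajectory.

Mean square estimates are classical. For stationary processes sampled faster than the Nyquist rate, Belyaev \cite{bel} showed that the root mean square error is of order at most $1/n$ when $2n+1$ samples are used. Further results on truncation errors and convergence can be found in \cite{beu,boc,bro,cam}.

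Kozachenko and Olenko \cite{ko} estimated the error along trajectories of strictly $\varphi$-sub-Gaussian processes. Their main result, \cite[Theorem~7]{ko}, bounds the tail of the supremum of the error over $[0,T].$ They first estimate the error and its increments in mean square \cite[Theorem~1]{ko}. They then apply an entropy inequality, which rests on a chaining estimate from \cite{bul}, and evaluate the entropy integral. Their $L_p([0,T])$ bound \cite[Theorem~3]{ko} needs a separate inequality from \cite{kam}, and was extended to non-bandlimited processes in \cite{ko2}. We are not aware of another proof of the uniform bound.

This article shows that these tools can be dispensed with. After summation by parts, the error is $\sin(\omega t)$ times a series in alternating sums of samples. These sums do not depend on $t,$ and their variances are bounded. Their weights have constant sign, are monotone in $t,$ and telescope. The supremum is therefore controlled by putting the endpoint $T$ into the weights, and what remains is the tail of a single convex combination. For a separable stationary strictly $\varphi$-sub-Gaussian process with spectrum in $[-\Lambda,\Lambda],$ sampled with step $\pi/\omega,$ where $\omega>\Lambda$ and $\omega T<\pi(n+1),$ this gives
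\[
\Prob\Big\{\sup_{t\in[0,T]}|\X(t)-\X_n(t)|\ge\varepsilon\Big\}\le 2e^{-\varphi^*(\varepsilon/A_n)},\qquad
A_n=\frac{2C_{\X}\sqrt{\B(0)}\,\min(1,\omega T)}{(\pi(n+1)-\omega T)\cos\frac{\pi\Lambda}{2\omega}},
\]
for all $\varepsilon>0.$ Here $\X_n$ is the truncated series, $\B(0)$ is the variance and $C_{\X}$ is the determinative constant. The proof consists of Lemmata~\ref{lem1}--\ref{lem4}. The bound implies Theorems~3 and~7 of \cite{ko}. In the latter, one constant is printed without the square root that its derivation produces, and this has to be corrected, see Remark~\ref{misprint}.

The individual devices are not new. Summation by parts against bounded geometric sums is a classical way to estimate sampling series. It appears in \cite[Lemmata~1 and~2]{ko}, where it is applied to a deterministic kernel at each fixed frequency. The use of Jensen's inequality for exponential moments is also standard. The point of the present proof is to sum by parts in the random series itself, so that a majorant for the entire trajectory appears.

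The plan is as follows. Section~\ref{sec2} derives the representation of the error, the majorant and the mean square bounds. Section~\ref{sec3} recalls $\varphi$-sub-Gaussian processes and estimates the tail of the majorant. Sections~\ref{sec4} and~\ref{sec5} deduce the $L_p([0,T])$ and uniform bounds. Section~\ref{sec6} contains closing comments.

\section{Stochastic sampling and summation by parts}\label{sec2}

Throughout the article $\X(t),$ $t\in\mathbb R,$ is a real centered wide-sense stationary process with
\[
\B(t):=\E\,\X(s+t)\X(s)=\int_{[-\Lambda,\Lambda]}e^{it\lambda}\,dF(\lambda),\qquad \B(0)>0.
\]
We fix $\omega>\Lambda>0$ and write $\|\xi\|:=(\E\xi^2)^{1/2}.$ For finite linear combinations,
\begin{equation}\label{iso}
\Big\|\sum_j c_j\X(t_j)\Big\|^2=\int_{[-\Lambda,\Lambda]}\Big|\sum_j c_je^{it_j\lambda}\Big|^2dF(\lambda).
\end{equation}
For integers $n\ge1$ put
\[
\X_n(t):=\sum_{k=-n}^n\frac{\sin(\omega t-k\pi)}{\omega t-k\pi}\,\X\Big(\frac{k\pi}{\omega}\Big),\qquad \Y_n(t):=\X(t)-\X_n(t).
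\]
The coefficients in this sum are the Fourier coefficients of the smooth function $\lambda\mapsto e^{it\lambda}$ on $(-\omega,\omega).$ By the Dirichlet-Jordan test its Fourier series converges to it uniformly on $[-\Lambda,\Lambda].$ So (\ref{iso}) gives the sampling theorem: $\|\Y_n(t)\|\to0$ as $n\to\infty,$ for each $t.$

Our bounds are expressed through the constant
\begin{equation}\label{K}
K:=\frac{\sqrt{\B(0)}}{\cos\frac{\pi\Lambda}{2\omega}}\le\frac{\sqrt{\B(0)}}{1-\Lambda/\omega},
\end{equation}
where the inequality holds because the cosine is concave on $[0,\pi/2].$ For $z\in(0,1)$ and $t,s\ge0,$ the constants of \cite{ko} are
\begin{align*}
C_n(t)&:=\B(0)\left(\frac{4\omega t}{\pi^2(1-z)}+\frac{4(z+1+n^{-1})}{\pi(1-z)^2(1-\Lambda/\omega)}\right)^2,\\
b_n(t,s)&:=\B(0)\left(W_n(t,s)+\frac{Q_n(t,s)}{1-\Lambda/\omega}\right)^2,\\
W_n(t,s)&:=\frac{4\omega}{\pi^2(1-z)}\left(\omega s+1+\frac{\omega^2(s+t)s}{\pi^2n^2(1-z)}\right),\\
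Q_n(t,s)&:=\frac{2\omega}{\pi(1-z)^2}\left(z+1+n^{-1}+\frac{2\omega(s+t)}{n\pi^2}\right).
\end{align*}
They serve only for comparison. Dropping non-negative terms and using (\ref{K}) gives
\begin{equation}\label{G}
\sqrt{C_n(t)}\ge G,\qquad \sqrt{b_n(t,s)}\ge\frac{\omega G}{2}\Big(1+\frac1n\Big),\qquad\text{where}\quad G:=\frac{4K}{\pi(1-z)^2}.
\end{equation}

The first theorem contains \cite[Theorem~1]{ko}. It is not needed for the tail bounds.

\begin{theorem}\label{th1}
Let $z\in(0,1)$ and $t,s\ge0.$ Then
\begin{enumerate}
\item[\rm 1.] for $n\ge\frac{\omega t}{\pi\sqrt z},$
\[
\|\Y_n(t)\|\le\frac{2K|\sin(\omega t)|}{\pi n(1-z)}\le\frac{\sqrt{C_n(t)}}{n};
\]
\item[\rm 2.] for $n\ge\frac{\omega\max(t,s)}{\pi\sqrt z},$
\[
\|\Y_n(t)-\Y_n(s)\|\le\frac{2K\omega(1+n^{-1})}{\pi n(1-z)^2}\,|t-s|\le\frac{|t-s|}{n}\sqrt{b_n(t,s)}.
\]
\end{enumerate}
\end{theorem}

We begin with two lemmata. Fix $n.$ For $k>n$ and $x<n+1$ define
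\[
U_k^{\pm}:=\sum_{j=n+1}^k(-1)^j\,\X\Big(\pm\frac{j\pi}{\omega}\Big),\qquad
w_k(x):=\frac1{k-x}-\frac1{k+1-x}=\frac1{(k-x)(k+1-x)}.
\]
Each $w_k$ is positive and increasing, and
\begin{equation}\label{tel}
\sum_{k>n}w_k(x)=\frac1{n+1-x}.
\end{equation}

\begin{lemma}\label{lem1}
For all $k>n$ one has $\|U_k^\pm\|\le K.$
\end{lemma}

\begin{proof}
For $|\lambda|\le\Lambda,$ summing the geometric progression gives
\[
\Big|\sum_{j=n+1}^k\big(-e^{\pm i\pi\lambda/\omega}\big)^j\Big|\le\frac{2}{|1+e^{i\pi\lambda/\omega}|}=\frac1{\cos\frac{\pi\lambda}{2\omega}}\le\frac1{\cos\frac{\pi\Lambda}{2\omega}}.
\]
Now apply (\ref{iso}).
\end{proof}

\begin{lemma}\label{lem2}
If $x=\omega t/\pi$ and $|x|<n+1,$ then almost surely
\begin{equation}\label{rep}
\Y_n(t)=\sin(\omega t)\,Z(x),\qquad Z(x):=\frac1\pi\sum_{k>n}\big(w_k(-x)\,U_k^--w_k(x)\,U_k^+\big),
\end{equation}
where the series converges in mean square.
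\end{lemma}

\begin{proof}
Put $U_n^\pm:=0.$ Since $\sin(\omega t-k\pi)=(-1)^k\sin(\omega t),$ for $m>n$ we have
\[
\X_m(t)-\X_n(t)=\frac{\sin(\omega t)}{\pi}\sum_{k=n+1}^m\left(\frac{U_k^--U_{k-1}^-}{k+x}-\frac{U_k^+-U_{k-1}^+}{k-x}\right).
\]
Summation by parts gives
\[
\sum_{k=n+1}^m\frac{U_k^\pm-U_{k-1}^\pm}{k\mp x}=\sum_{k=n+1}^m w_k(\pm x)\,U_k^\pm+\frac{U_m^\pm}{m+1\mp x}.
\]
Let $m\to\infty.$ By Lemma~\ref{lem1} and (\ref{tel}), in mean square the last term tends to zero and the series converge. Also $\X_m(t)\to\X(t)$ in mean square.
\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{th1}}]
Put $N=n+1,$ $x=\omega t/\pi$ and $y=\omega s/\pi.$ Since $x^2\le zN^2,$ Lemma~\ref{lem1} and (\ref{tel}) give
\[
\|Z(x)\|\le\frac K\pi\Big(\frac1{N-x}+\frac1{N+x}\Big)=\frac{2KN}{\pi(N^2-x^2)}\le\frac{2K}{\pi n(1-z)}.
\]
With (\ref{rep}) and (\ref{G}) this proves part~1.

In part~2 we also have $y^2\le zN^2.$ The differences $w_k(x)-w_k(y)$ have the same sign for all $k,$ and so do the differences $w_k(-x)-w_k(-y).$ Hence (\ref{tel}) applies again:
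\begin{align*}
\|Z(x)-Z(y)\|&\le\frac K\pi\left(\frac{|x-y|}{(N-x)(N-y)}+\frac{|x-y|}{(N+x)(N+y)}\right)\\
&=\frac{2K(N^2+xy)|x-y|}{\pi(N^2-x^2)(N^2-y^2)}\le\frac{2K(1+z)|x-y|}{\pi n^2(1-z)^2}.
\end{align*}
Therefore
\[
\|\Y_n(t)-\Y_n(s)\|\le\omega|t-s|\,\|Z(x)\|+\|Z(x)-Z(y)\|\le\frac{2K\omega|t-s|}{\pi n(1-z)^2}\Big(1-z+\frac{1+z}{\pi n}\Big).
\]
The last bracket is at most $1+n^{-1},$ and (\ref{G}) finishes the proof.
\end{proof}

We now turn to trajectories. Recall that $\X$ is separable on $[0,T]$ if there is a countable set $S\subset[0,T]$ such that, almost surely, every $t\in[0,T]$ is a limit of points $t_j\in S$ with $\X(t_j)\to\X(t).$ For $T>0$ with $h:=\omega T/\pi<n+1$ put
\[
M:=\sum_{k>n}p_k\,\frac{|U_k^+|+|U_k^-|}{2},\qquad p_k:=(n+1-h)\,w_k(h).
\]
By (\ref{tel}), $M$ is a convex combination of the variables $|U_k^\pm|.$ In particular $\E M\le K,$ so $M$ is finite almost surely.

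\begin{lemma}\label{lem3}
Let $0<\omega T<\pi(n+1).$ If $\X$ is separable on $[0,T],$ then with probability~$1$ the function $\Y_n$ is continuous on $[0,T]$ and
\begin{equation}\label{maj}
|\Y_n(t)|\le\frac{2\min(1,\omega T)}{\pi(n+1)-\omega T}\,M\qquad\text{for all }t\in[0,T].
\end{equation}
If instead $\X$ is measurable, then with probability~$1$ the inequality holds for almost all $t\in[0,T].$
\end{lemma}

\begin{proof}
For $t\in[0,T]$ we have $0<w_k(\pm x)\le w_k(h)$ and $|\sin(\omega t)|\le\min(1,\omega T).$ Thus, on the event $\{M<\infty\},$ the series in (\ref{rep}) converges uniformly, and the right-hand side of (\ref{rep}) defines a continuous function $\widetilde\Y_n(t)$ that satisfies (\ref{maj}). By Lemma~\ref{lem2}, $\X(t)=\X_n(t)+\widetilde\Y_n(t)$ almost surely for each $t.$ In the separable case this equality extends from $S$ to $[0,T],$ because its right-hand side is continuous. In the measurable case use Fubini's theorem.
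\end{proof}

\section{Strictly $\varphi$-sub-Gaussian random processes}\label{sec3}

We recall the definitions in the form used in \cite{ko}; see \cite{bul} for the general theory.

\begin{definition}
An Orlicz N-function is an even continuous convex function $\varphi$ on $\mathbb R,$ increasing on $(0,\infty),$ such that $\varphi(0)=0$ and $\varphi(x)/x$ tends to $0$ as $x\to0$ and to $\infty$ as $x\to\infty.$ Its Young-Fenchel transform is $\varphi^*(x):=\sup_{y\in\mathbb R}(xy-\varphi(y)).$
\end{definition}

The transform $\varphi^*$ is again an N-function. It is customary to assume also Condition~Q, that $\lim_{x\to0}\varphi(x)/x^2\in(0,\infty].$ It plays no part in the proofs below.

\begin{definition}
A centered random variable $\xi$ belongs to $Sub_\varphi(\Omega)$ if for some $a\ge0$ one has $\E e^{v\xi}\le e^{\varphi(av)}$ for all $v\in\mathbb R.$ The least such $a$ is denoted by $\tau_\varphi(\xi).$

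The process $\X$ is strictly $\varphi$-sub-Gaussian, or $SSub_\varphi(\Omega),$ with determinative constant $C_{\X}>0,$ if every finite linear combination $\xi$ of its values belongs to $Sub_\varphi(\Omega)$ and satisfies $\tau_\varphi(\xi)\le C_{\X}\|\xi\|.$
\end{definition}

For Gaussian processes one can take $\varphi(x)=\varphi^*(x)=x^2/2$ and $C_{\X}=1.$

\begin{lemma}\label{lem4}
Let $\X$ be an $SSub_\varphi(\Omega)$ process and $0<\omega T<\pi(n+1).$ Then for all $u>0$
\[
\Prob\{M\ge u\}\le2\exp\left\{-\varphi^*\Big(\frac{u}{C_{\X}K}\Big)\right\}.
\]
\end{lemma}

\begin{proof}
Each $U_k^\pm$ is a finite linear combination of values of $\X,$ so $\tau_\varphi(U_k^\pm)\le C_{\X}K$ by Lemma~\ref{lem1}. Let $v\ge0.$ Jensen's inequality and the bound $e^{|a|}\le e^a+e^{-a}$ give
\[
\E e^{vM}\le\sum_{k>n}\frac{p_k}{2}\Big(\E e^{v|U_k^+|}+\E e^{v|U_k^-|}\Big)\le2e^{\varphi(vC_{\X}K)}.
\]
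By Markov's inequality $\Prob\{M\ge u\}\le2\exp\{\varphi(vC_{\X}K)-vu\}.$ Take the infimum over $v\ge0.$
\end{proof}

Lemmata~\ref{lem3} and~\ref{lem4} show that the scale of the error on $[0,T]$ is
\begin{equation}\label{An}
A_n:=\frac{2C_{\X}K\min(1,\omega T)}{\pi(n+1)-\omega T}.
\end{equation}
To compare it with the constants of \cite{ko}, let $z\in(0,1),$ $r=\sqrt z$ and $n\ge\omega T/(\pi r).$ Then $\pi(n+1)-\omega T>\pi n(1-r)$ and $(1-z)^2=(1-r)(1+r-r^2-r^3)\le\frac54(1-r).$ Consequently
\begin{equation}\label{cmp}
A_n\le\frac58\,\min(1,\omega T)\,\frac{C_{\X}G}{n}.
\end{equation}

\section{Approximation in $L_p([0,T])$}\label{sec4}

The next theorem contains \cite[Theorem~3]{ko}, which requires in addition that $\varepsilon$ exceed a threshold depending on $p,$ $\varphi$ and $S_{n,p}.$ For the integral to make sense one must take a measurable or separable version of $\X,$ as is done implicitly in \cite{ko}.

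\begin{theorem}\label{th2}
Let $\X$ be a stationary $SSub_\varphi(\Omega)$ process with spectrum in $[-\Lambda,\Lambda],$ measurable or separable on $[0,T].$ Let $\omega>\Lambda,$ $0<\omega T<\pi(n+1)$ and $p\ge1.$ Then $\int_0^T|\Y_n(t)|^p\,dt$ is finite with probability~$1,$ and for all $\varepsilon>0$
\[
\Prob\left\{\int_0^T|\X(t)-\X_n(t)|^p\,dt>\varepsilon\right\}\le2\exp\left\{-\varphi^*\left(\Big(\frac{\varepsilon}{TA_n^p}\Big)^{1/p}\right)\right\}.
\]
If $z\in(0,1)$ and $n\ge\frac{\omega T}{\pi\sqrt z},$ the inequality remains true with $TA_n^p$ replaced by
\[
S_{n,p}:=\Big(\frac{C_{\X}}{n}\Big)^p\int_0^TC_n^{p/2}(t)\,dt.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem3} the integral is almost surely at most $T\big(A_nM/(C_{\X}K)\big)^p.$ Lemma~\ref{lem4} gives the first inequality. By (\ref{cmp}) and (\ref{G}), $TA_n^p\le T(C_{\X}G/n)^p\le S_{n,p},$ which gives the second.
\end{proof}

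\section{Uniform approximation}\label{sec5}

We come to the main result.

\begin{theorem}\label{th3}
Let $\X$ be a stationary $SSub_\varphi(\Omega)$ process with spectrum in $[-\Lambda,\Lambda],$ separable on $[0,T].$ Let $\omega>\Lambda$ and $0<\omega T<\pi(n+1).$ Then for all $\varepsilon>0$
\[
\Prob\Big\{\sup_{t\in[0,T]}|\X(t)-\X_n(t)|\ge\varepsilon\Big\}\le2\exp\left\{-\varphi^*\Big(\frac{\varepsilon}{A_n}\Big)\right\},
\]
where $A_n$ is given by {\rm(\ref{An})}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem3} the supremum is almost surely at most $A_nM/(C_{\X}K).$ Apply Lemma~\ref{lem4}.
\end{proof}

The bound of \cite[Theorem~7]{ko} has a different form. It contains a free parameter $\theta$ and an entropy factor, and it has no leading factor~$2.$ It follows from Theorem~\ref{th3} by convexity.

\begin{cor}\label{cor1}
Under the assumptions of Theorem~{\rm\ref{th3}}, let $z^*:=\frac{\omega^2T^2}{\pi^2n^2}<1.$ Evaluate $C_n(T)$ and $b_n:=b_n(T,T)$ at $z=z^*,$ and put
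\[
D:=\frac{C_{\X}\sqrt{C_n(T)}}{n}.
\]
Then for all $\theta\in(0,1)$ and $\varepsilon>0$
\begin{equation}\label{KO7}
\Prob\Big\{\sup_{t\in[0,T]}|\X(t)-\X_n(t)|\ge\varepsilon\Big\}\le\exp\left\{-\varphi^*\Big(\frac{\varepsilon(1-\theta)}{D}\Big)\right\}\left(\frac{eTC_{\X}\sqrt{b_n}}{2n\theta D}+1\right).
\end{equation}
The same is true for any other value $D\ge A_n.$
\end{cor}

\begin{proof}
By (\ref{cmp}) and (\ref{G}),
\[
A_n\le\frac{C_{\X}\sqrt{C_n(T)}}{n}\qquad\text{and}\qquad A_n\le\frac54\cdot\frac{TC_{\X}\sqrt{b_n}}{n}\le\frac{eTC_{\X}\sqrt{b_n}}{2n}.
\]
Let $D\ge A_n$ and $\rho:=A_n/D\in(0,1],$ and let $P$ be the probability in (\ref{KO7}). Convexity gives $\varphi^*(\varepsilon/D)\le\rho\,\varphi^*(\varepsilon/A_n)$ and $2^\rho\le1+\rho.$ Since $P\le1,$ Theorem~\ref{th3} yields
\[
P\le P^\rho\le2^\rho e^{-\rho\varphi^*(\varepsilon/A_n)}\le\Big(1+\frac{A_n}{D}\Big)e^{-\varphi^*(\varepsilon/D)}.
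\]
By the second bound on $A_n,$ this does not exceed the right-hand side of (\ref{KO7}).
\end{proof}

\begin{rem}\label{misprint}
In the arXiv text of \cite[Theorem~7]{ko} the constant $D$ is called $C_n$ and is printed as $C_{\X}C_n(T)/n,$ without the square root. The first display in the proof of that theorem has the square root, as in Corollary~\ref{cor1}. The corollary also covers the printed value whenever that value is at least $A_n,$ in particular whenever $C_n(T)\ge1.$

Without some such restriction the printed statement is false. Let $\X(t)\equiv\sigma g,$ where $g$ is standard normal, and fix $n,$ $T$ and $\theta.$ Then $\Y_n(t)=\sigma g\,q(t),$ where $q$ is an entire function that does not depend on $\sigma$ and tends to $1$ as $t\to+\infty.$ So $q$ does not vanish identically on $[0,T].$ For $\varepsilon=\sigma$ the left-hand side of (\ref{KO7}) is therefore a positive number independent of $\sigma.$ With the printed constant the right-hand side equals $e^{-c/\sigma^2}(c'/\sigma+1)$ for some $c,c'>0,$ and tends to $0$ as $\sigma\to0.$
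\end{rem}

The criteria for accuracy and reliability in \cite[Theorems~4 and~8]{ko} amount to requiring that the bounds in Theorem~\ref{th2} and Corollary~\ref{cor1} be at most $\delta.$ The bound in Theorem~\ref{th3} can be solved for $n$ explicitly.

\begin{cor}\label{cor2}
Let $\X,$ $\omega$ and $T$ be as in Theorem~{\rm\ref{th3}}. Let $\varepsilon>0$ and $\delta\in(0,1),$ and let $u_\delta>0$ solve $\varphi^*(u_\delta)=\ln(2/\delta).$ If
\[
n+1\ge\frac{\omega T}{\pi}+\frac{2C_{\X}K\,u_\delta}{\pi\varepsilon},
\]
then $\sup_{t\in[0,T]}|\X(t)-\X_n(t)|<\varepsilon$ with probability at least $1-\delta.$
\end{cor}

\begin{proof}
The condition gives $\omega T<\pi(n+1)$ and $\varepsilon/A_n\ge u_\delta.$
\end{proof}

\begin{example}
In the Gaussian case $u_\delta=\sqrt{2\ln(2/\delta)}.$ For $T=\B(0)=\omega=1,$ $\Lambda=3/4$ and $\varepsilon=\delta=0.1,$ it suffices to take $n=41.$
\end{example}

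\section{Conclusions}\label{sec6}

For oversampled stationary bandlimited processes, the mean square, $L_p([0,T])$ and uniform truncation bounds of \cite{ko} all follow from the identity (\ref{rep}). The uniform estimate has no entropy factor. It yields a sufficient number of terms in which the length of the interval and the required accuracy contribute separate summands.

Two questions seem natural:
\begin{itemize}
\item whether summation by parts in each coordinate gives equally simple bounds for random fields;
\item whether a similar majorant exists for irregular sampling, where the common factor $\sin(\omega t)$ and the geometric sums are no longer available.
\end{itemize}

\end{document}
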